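\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\bu}{\mathbf u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{On the Limit of the Largest $\ell^p$-Singular Value/Eigenvalue\\
of a Real Gaussian Tensor, $2\le p\le\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact leading asymptotics of the largest $\ell^p$-singular
value/eigenvalue, $2\le p\le\infty$, of a real Gaussian tensor of any fixed
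order. The tensor may be nonsymmetric, symmetric, or symmetric within groups of
modes, and its dimensions $n_j$ all tend to infinity, at arbitrary relative
rates. After rescaling, the answer is the supremum of $\sum_jc_j\sqrt{n_j}$ over
a dimension-free set of coefficients, described by one-dimensional martingales.
This gives the limits of the largest $\ell^2$- and $\ell^d$-singular values and
Z-/H-/M-/C-eigenvalues. For $p=2$ the supremum is evaluated in closed form. The
main tool is that the expected maximum of a Gaussian process with a transitive
symmetry is concave in its covariance.

\noindent{\bf Keywords:} random tensor; singular value; H-eigenvalue; Gordon's
theorem; Gaussian process; spin glass
\end{abstract}

\noindent{\bf AMS subject classifications.} 15A18, 15A69, 60G15, 82B44

\section{Introduction}

Gordon's bound $\sqrt m+\sqrt n$ on the expected largest singular value of an
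$m\times n$ Gaussian matrix is asymptotically exact. Yang \cite{Y} applied the
underlying comparison argument to tensors of order $d$ and studied six
quantities: the largest $\ell^2$- and $\ell^d$-singular values, and the largest
Z-, H-, M- and C-eigenvalues. Like the covering argument of \cite{TS}, the
comparison gives the order of magnitude but not the constant.

This paper finds the constants. All six quantities are maxima of a form of
degree $d_j$ in a vector $\bu_j\in\R^{n_j}$, $j=1,\dots,r$, over a product of
$\ell^{p_j}$-spheres. For fixed degrees and fixed $p_j\in[2,\infty]$, we show
that as all $n_j\to\infty$ such a maximum is asymptotic to
\[
\prod_{j=1}^r n_j^{d_j(1/2-1/p_j)}\cdot
\sup\,\bigl(c_1\sqrt{n_1}+\dots+c_r\sqrt{n_r}\bigr).
\]
Here $c_j$ is the covariance of a Brownian motion with a random variable in the
unit ball of $L^{p_j}$, and these variables obey one explicit family of
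inequalities. When all $p_j=2$ we solve the variational problem. When $d\ge2$
and all $p_j>2$, the same asymptotics hold for independent sub-Gaussian entries.
The case of matrices gives the $\ell^p\to\ell^q$ norm of a rectangular Gaussian
matrix for $1\le q\le2\le p\le\infty$.

These maxima are ground state energies of spin glasses with $r$ species. For
$r=1$ the theory of the Parisi formula is available. The largest Z-eigenvalue
was found in \cite{ABC,S1}, and Chen and Sen \cite{CS} treated quadratic forms on
$\ell^p$-spheres. For $r\ge2$ the covariance is not a convex function of the
inner products $\ip{\bu_j}{\bu_j'}$, and the usual interpolation fails. For such
models Mourrat \cite{M1} proved a one-sided bound, and Chen and Mourrat \cite{CM}
described possible limits as critical values. Chen, Issa and Mourrat \cite{CIM}
solved the case of centered $\pm1$ spins, which corresponds to $p_j=\infty$, by
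proving convexity of the one-spin functional. For $p_j=2$, Subag \cite{S2}
computed the value under the assumption that the free energies converge. Upper
bounds were proved in \cite{DM1,DM2,St}, and Bates and Sohn \cite{BS} gave the
matching lower bound for balanced formats. To our knowledge, for $r\ge2$ and
$2<p_j<\infty$, which includes the $\ell^d$-singular value, even the existence
of the limit was not known.

The new ingredient is the concavity property in Lemma \ref{lem:concave}. Both the
upper and the lower bound come from its tangent planes, so neither
ultrametricity nor the cavity method is needed. The lemma is proved by the
Bochner method for matrix-valued weights, as in \cite{CE}. We also use the
enrichment by hierarchical linear fields from \cite{M1}, standard ideas on Ruelle
cascades and overlap concentration \cite{P}, and the control representation of
Auffinger and Chen \cite{AC}. The shape of our formula follows the
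``un-inverted'' Parisi formula of \cite{M2} and \cite[Theorem 1.1]{CGKLM}, which
concerns one species of $\pm1$ spins.

\section{Main Results}

Fix integers $r,d_1,\dots,d_r\ge1$ and exponents $p_1,\dots,p_r\in[2,\infty]$.
Let $\A$ be a real tensor of order $d:=\sum_jd_j$ that has $d_j$ modes of
dimension $n_j$, and put $n:=\sum_jn_j$. For $\bu=(\bu_1,\dots,\bu_r)$ with
$\bu_j\in\R^{n_j}$, define
\[
H(\bu):=\Bigl\langle\A,\bigotimes\nolimits_{j=1}^r\bu_j^{\otimes d_j}\Bigr\rangle,
\qquad \rho_{\mathbf p}(\A):=\max_{\|\bu_j\|_{p_j}=1}H(\bu),
\qquad \sigma:=\prod_{j=1}^rn_j^{d_j(1/2-1/p_j)}.
\]
Except in Corollary \ref{col:univ}, the entries of $\A$ are independent standard
normal variables. Thus
\[
\E H(\bu)H(\bu')=\xi\bigl(\ip{\bu_1}{\bu_1'},\dots,\ip{\bu_r}{\bu_r'}\bigr),
\qquad \xi(q):=q_1^{d_1}\cdots q_r^{d_r}.
\]
The Euclidean norm is written $|\cdot|$. Unless stated otherwise, constants $C$
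and those in $O(\cdot)$ depend only on $d$.

Symmetrizing $\A$ within each group of modes does not change $H$. The
symmetric, partially symmetric and piezoelectric-type Gaussian tensors of
\cite{Y} are multiples of such symmetrizations. Each quantity in \cite{Y}
therefore has the law of $\rho_{\mathbf p}(\A)$ times the following factor.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $\rho$ & $\rho_{\ell^d}$ & $\rho_z$ & $\rho_h$ & $\rho_m$ & $\rho_c$\\
\midrule
$(d_1,\dots,d_r)$ & $(1,\dots,1)$ & $(1,\dots,1)$ & $(d)$ & $(d)$ & $(2,2)$ & $(1,2)$\\
$p_j$ & $2$ & $d$ & $2$ & $d$ & $2$ & $2$\\
factor & $1$ & $1$ & $\sqrt d$ & $\sqrt d$ & $\sqrt2$ & $\sqrt2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{definition}
A \emph{strategy} in $\R^N$ consists of a probability space with a filtration
$(\mathscr F_t)_{0\le t\le d}$, a standard $N$-dimensional
$(\mathscr F_t)$-Brownian motion $B$, and a square integrable random vector
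$X\in\R^N$. We denote it by $X$ and set
\begin{align*}
c_X&:=\E\ip X{B_d}, & e_X(t)&:=\E\bigl|X-\E[X\mid\mathscr F_t]\bigr|^2,\\
s_X&:=\E|X|^2, & g_X(v)&:=\int_0^d\min\{e_X(t),v\}\,dt.
\end{align*}
A tuple of strategies $(X_1,\dots,X_r)$ is \emph{admissible} if, with
$s:=(s_{X_1},\dots,s_{X_r})$,
\begin{equation}\label{eq:adm}
\sum_{j=1}^rg_{X_j}(v_j)\le\xi(s)-\xi(s-v)
\qquad\text{for all }v\in\prod_{j=1}^r[0,s_j].
\end{equation}
\end{definition}

Filtrations are always taken complete and right-continuous. The vector $X$ need
not be $\mathscr F_d$-measurable. Define
\[
\Lambda:=\sup\Bigl\{\sum_{j=1}^rc_{X_j}\sqrt{n_j}\ :\ (X_j)\text{ admissible},\
X_j\in\R,\ \|X_j\|_{L^{p_j}}\le1\Bigr\}.
\]
The constraints do not involve the dimensions.

\begin{theorem}\label{th:main}
For all $n_1,\dots,n_r$ we have
$\E\rho_{\mathbf p}(\A)\le\sigma(\Lambda+Cn^{7/15})$. Moreover,
\[
\frac{\E\rho_{\mathbf p}(\A)}{\sigma\Lambda}\longrightarrow1
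\qquad\text{as }\min_jn_j\to\infty.
\]
\end{theorem}

For example, the expected largest $\ell^d$-singular value is asymptotic to
$\Lambda\prod_jn_j^{(d-2)/(2d)}$, where $\xi(q)=q_1\cdots q_d$ and $p_j=d$. The
largest H-eigenvalue of the symmetric tensor of \cite{Y}, defined there as a
maximum over the $\ell^d$-sphere, satisfies
\[
\frac{\E\rho_h}{n^{(d-1)/2}}\longrightarrow\sqrt d\,\sup\bigl\{c_X:\ \E|X|^d\le1,\
g_X(v)\le s_X^d-(s_X-v)^d\text{ on }[0,s_X]\bigr\}.
\]
Concentration and non-Gaussian entries are treated in Corollaries \ref{col:conc}
and \ref{col:univ}.

\begin{remark}\label{rem:bounds}
Take $v$ on the $j$-th axis in \eqref{eq:adm} and let $v\to0$. Since $s_i\le1$,
this shows that $e_{X_j}(t)=0$ for $t>d_j$, whence $c_{X_j}\le\sqrt{d_j}$. On the
other hand, the tuple with $X_j=\operatorname{sign}B_1$ and $X_i\equiv1$ for
$i\ne j$ is admissible. Thus
\[
\sqrt{2/\pi}\,\max_j\sqrt{n_j}\le\Lambda\le\sum_j\sqrt{d_jn_j}.
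\]
The right side is the bound given by Slepian's inequality, which therefore uses
\eqref{eq:adm} only near $v=0$. For matrices with $p_1=p_2=2$, the choice
$X_j=B_1$ has $g_{X_j}(v)=v-v^2/2$, and \eqref{eq:adm} reads $(v_1-v_2)^2\ge0$.
This recovers $\sqrt{n_1}+\sqrt{n_2}$.
\end{remark}

For Euclidean spheres the supremum can be computed. The value is due to Subag
\cite{S2}; Theorem \ref{th:main} gives it without a convergence assumption.

\begin{theorem}\label{th:two}
Let $d\ge3$ and $p_1=\dots=p_r=2$. There are unique $\mu>0$ and
$y_1,\dots,y_r\in(0,1)$ with
\[
\frac{n_jy_j^2}{1-y_j}=\mu^2d_j\quad(1\le j\le r),\qquad
\sum_{j=1}^rn_j\Bigl(\log\frac1{1-y_j}-y_j\Bigr)=\mu^2,
\]
and $\Lambda=\mu^{-1}\sum_jn_j\log\frac1{1-y_j}$.
\end{theorem}

\begin{remark}
Let all modes have dimension $N$ and use the normalizations of \cite{Y}.
Numerically, $\E\rho/\sqrt N$ and $\E\rho_z/\sqrt N$ tend to about $2.87$ when
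$d=3$, $\E\rho_m/\sqrt N$ tends to about $3.59$, and $\E\rho_c/\sqrt N$ tends to
about $3.27$. In particular, the bound $\E\rho_c\le3\sqrt N$ stated in \cite{Y}
fails for large $N$. In that normalization the comparison argument gives
$(2+\sqrt2)\sqrt N$.
\end{remark}

Theorem \ref{th:main} rests on a two-sided non-asymptotic estimate.

\begin{theorem}\label{th:orbit}
For each $j$, let $S_j$ be an orbit of a finite orthogonal group in the unit ball
of $\R^{n_j}$. Let $S:=\prod_jS_j$, and assume that $|S|\le n^n$. Let
$\Lambda(S)$ be the supremum of $\sum_jc_{X_j}$ over the admissible tuples in
which $X_j$ takes values in $S_j$. Then
\[
\Bigl|\E\max_{\bu\in S}H(\bu)-\Lambda(S)\Bigr|\le Cn^{7/15}.
\]
\end{theorem}

\subsection{Proofs}

We begin with six lemmas that lead to Theorem \ref{th:orbit}. The variance of a
vector means the sum of the variances of its coordinates.

\begin{lemma}\label{lem:concave}
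Let a group act transitively on a finite set $\Omega$. Let $V,Y_1,\dots,Y_M$ be
independent random functions on $\Omega$, each with an invariant law. Suppose
that the $Y_l$ are centered Gaussian, and that $V$ is a linear image of a random
vector with a smooth, positive, log-concave density. Then
\[
a\longmapsto\E\max_{\omega\in\Omega}
\Bigl(V(\omega)+\sum_l\sqrt{a_l}\,Y_l(\omega)\Bigr)
\]
is concave on $[0,\infty)^M$.
\end{lemma}

\begin{proof}
It suffices to treat $P(a):=\E\log\sum_\omega\exp(V+\sum_l\sqrt{a_l}Y_l)$ on
$(0,\infty)^M$. Indeed, we can then multiply all the fields by $\lambda$, divide
by $\lambda$, let $\lambda\to\infty$, and use continuity in $a$.

Fix $a$. Write $Y_l(\omega)=y_l(\omega)\cdot z_l$ with independent standard
Gaussian vectors $z_l$. Collect these and the log-concave vector into one vector
$z$, with density $e^{-U}$. The total field has the form $x(\omega)\cdot z$. In
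this proof, $\langle\cdot\rangle$, $\Var$ and $\Cov$ refer to the probability on
$\Omega$ proportional to $e^{x(\omega)\cdot z}$, and
$\bar f:=f-\langle f\rangle$. We regard functions $f(z,\omega)$ modulo functions
of $z$ alone, with the inner product $(f,g):=\E\Cov(f,g)$ and its norm
$\|\cdot\|$.

For a direction $b\in\R^M$, put $f:=\sum_lb_lY_l/(2\sqrt{a_l})$. Gaussian
integration by parts gives $\E\langle Y_l\rangle=\sqrt{a_l}\,\E\Var y_l$. Hence
\[
\partial_b^2P=\E\Var f-\sum_l\frac{b_l^2}{4a_l^{3/2}}\E\langle Y_l\rangle
=\|f\|^2-\|\nabla'f\|^2,
\]
where $\nabla'$ is the gradient in the Gaussian coordinates of $z$. We must prove
that $\|f\|\le\|\nabla'f\|$.

Let $\partial_i$ denote the derivative in the $i$-th coordinate of $z$. Its
formal adjoint, and the commutators, are
\begin{align*}
\partial_i^*g&=-\partial_ig+(\partial_iU)g-\bar x_i\bar g,\\
(\partial_k\partial_i^*-\partial_i^*\partial_k)g
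&=(\partial_i\partial_kU)g+\Cov(x_i,x_k)g+\Cov(g,x_k)x_i.
\end{align*}
Put $L:=\sum_i\partial_i^*\partial_i$. Let $\varphi$ be smooth and compactly
supported in $z$, and let $g_i:=\partial_i\varphi$. Then
\begin{align*}
\|L\varphi\|^2={}&\sum_{i,k}\|\partial_i\partial_k\varphi\|^2
+\E\sum_{i,k}(\partial_i\partial_kU)\Cov(g_i,g_k)\\
&+\E\sum_{i,k}\bigl[\Cov(x_i,x_k)\Cov(g_i,g_k)+\Cov(g_i,x_k)\Cov(x_i,g_k)\bigr].
\end{align*}
With two independent samples $\omega,\omega'$, the last sum equals
\[
\tfrac12\Bigl\langle\bigl(\bar g(\omega)\cdot\bar x(\omega')
+\bar g(\omega')\cdot\bar x(\omega)\bigr)^2\Bigr\rangle\ge0.
\]
The Hessian of $U$ is block diagonal and positive semidefinite, and its Gaussian
block is the identity. Thus $\|\nabla'\varphi\|\le\|L\varphi\|$. Since $f$
depends only on the Gaussian coordinates,
\begin{equation}\label{eq:dual}
(f,L\varphi)=\sum_i(\partial_if,\partial_i\varphi)\le\|\nabla'f\|\,\|L\varphi\|.
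\end{equation}

It remains to show that $f$ is a limit of functions $L\varphi$. Suppose that
$\|g\|<\infty$ and that $g$ is orthogonal to all of them. The operator $L$ is
$-\sum_i\partial_i^2$ plus first-order terms with smooth coefficients. By
elliptic regularity, $g$ is smooth and $Lg=0$. For a scalar cutoff $\chi(z)$, the
identity $(Lg,\chi^2g)=0$ gives $\|\chi\nabla g\|\le2\sup|\nabla\chi|\,\|g\|$.
Letting $\chi\to1$ with $\sup|\nabla\chi|\to0$, we find that $g$ does not depend
on $z$. Therefore
\[
(f,g)=\sum_\omega g(\omega)\,\E\Cov(f,\mathbf 1_{\{\omega\}}).
\]
The expectations on the right are all equal, by transitivity, and their sum is
zero. So $(f,g)=0$. We may thus let $L\varphi\to f$ in \eqref{eq:dual}, which
gives $\|f\|\le\|\nabla'f\|$.
\end{proof}

Until the end of the proof of Theorem \ref{th:orbit}, fix $S$ as in that
theorem. Let $s_j$ be the value of $|\bu_j|^2$ on $S_j$, and let
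$\theta(v):=\xi(s)-\xi(s-v)$. Set
\[
K:=\lceil n^{1/5}\rceil,\quad\delta:=K^2,\quad\zeta_k:=k\delta,\quad
\beta:=\zeta_{K+1},\quad\gamma:=\frac{K\delta}2,\quad
\Delta:=\delta+\frac{\log|S|}\beta\le Cn^{7/15}.
\]
Let $t\ge0$, let $0=h_{j0}\le h_{j1}\le\dots\le h_{jK}$ for each $j$, and put
$a_{jk}:=h_{jk}-h_{j,k-1}$. With standard Gaussian vectors $z_{jk}\in\R^{n_j}$,
independent of each other and of $\A$, define
\[
Y(\bu):=\sqrt t\,H(\bu)+\sum_{j=1}^r\sum_{k=1}^K\sqrt{a_{jk}}\,\ip{z_{jk}}{\bu_j}.
\]
We say that $z_{jk}$ has level $k$ and that $\A$ has level $1$. Let
$\mathscr G_k$ be generated by the variables of level at most $k$, so that
$\mathscr G_0$ is trivial. Put
\begin{gather*}
F_K:=\frac1\beta\log\Bigl(\frac1{|S|}\sum_{\bu\in S}e^{\beta Y(\bu)}\Bigr),\qquad
F_{k-1}:=\frac1{\zeta_k}\log\E\bigl[e^{\zeta_kF_k}\mid\mathscr G_{k-1}\bigr],\\
\Psi(t,h):=F_0-\frac\delta2\,t\,\xi(s)-\frac12\sum_{j,k}\zeta_ks_ja_{jk}.
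\end{gather*}
When $(t,h)=(1,0)$, $F_K$ is a $1$-Lipschitz function of $\A$ that lies within
$\beta^{-1}\log|S|$ of $\max_SH$. Gaussian concentration gives
\begin{equation}\label{eq:end}
\Psi(1,0)=\E\max_SH+O(\Delta).
\end{equation}
When $t=0$ the recursion factorizes, so $\Psi(0,h)=\sum_j\psi_j(h_j)$, where
$\psi_j$ is the same functional for $S_j$ alone.

\begin{lemma}\label{lem:psi}
The function $\Psi$ is jointly concave in $(t,h)$.
\end{lemma}

\begin{proof}
Take a rooted tree of depth $K$ whose vertices of depth $k-1$ have $M_k$
children. Attach an independent copy of the variables of level $k$ to each vertex
of depth $k$. The path to a leaf $\alpha$ then defines a copy $Y_\alpha$ of $Y$.
Let $G_\bullet$ be independent Gumbel variables, with the log-concave density
$\exp(-x-e^{-x})$. Writing $\alpha|k$ for the ancestor of $\alpha$ at depth $k$,
put
\[
T:=\max_{\alpha,\bu}\Bigl(Y_\alpha(\bu)+\sum_{k=1}^K\frac{G_{\alpha|k}}{\zeta_k}
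+\frac{G_{\alpha,\bu}}\beta\Bigr).
\]
The tree automorphisms and the groups of the $S_j$ act transitively on the pairs
$(\alpha,\bu)$. By Lemma \ref{lem:concave}, $\E T$ is concave in $(t,a)$, and
hence in $(t,h)$.

For fixed numbers $x_i$ we have
$\max_i(x_i+G_i/\zeta)=\zeta^{-1}\log\sum_ie^{\zeta x_i}+G'/\zeta$, where $G'$ is
again Gumbel. Applying this from the leaves to the root gives
$T=W_\emptyset+G'_\emptyset/\zeta_1$. Here
$W_\alpha=\beta^{-1}\log\sum_\bu e^{\beta Y_\alpha(\bu)}$ at a leaf, and
\[
W_\alpha=\frac1{\zeta_k}\log\sum_{i=1}^{M_k}
\exp\Bigl(\zeta_kW_{\alpha i}+\frac{\zeta_k}{\zeta_{k+1}}G'_{\alpha i}\Bigr)
\]
at depth $k-1$. The $G'_\bullet$ are independent Gumbel variables, independent of
the Gaussian ones.

Now let $M_K\to\infty$, then $M_{K-1}\to\infty$, and so on. Since
$\zeta_k<\zeta_{k+1}$, we have $\E e^{\zeta_kG'/\zeta_{k+1}}<\infty$. By induction
and the conditional law of large numbers, at depth $k-1$ the variable $W_\alpha$,
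minus a constant independent of $(t,h)$, converges to its copy of $F_{k-1}$. Each
limit holds in $L^1$, because $\log(M^{-1}\sum_ie^{x_i})$ lies between the
uniformly integrable averages $M^{-1}\sum_ix_i$ and $M^{-1}\sum_ie^{x_i}$. It
passes through the finitely many vertices of smaller depth, where the recursion
is Lipschitz. Thus $F_0$ is an iterated pointwise limit of concave functions, and
$\Psi-F_0$ is linear.
\end{proof}

We next compute the derivatives of $\Psi$. Give the Gaussian variables the
density $\prod_ke^{\zeta_k(F_k-F_{k-1})}$ relative to their original law. Given
them, draw $\bu\in S$ with probability proportional to $e^{\beta Y(\bu)}$. Write
$\bE$ and $\Var$ for this joint law, and $\bE_k$ and $\Var_k$ when it is
conditioned on $\mathscr G_k$.

Suppose that $Y$ is replaced by $Y+\lambda f$, where $f$ depends on $\bu$ and is
affine in the Gaussian variables. The recursion gives
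$\partial_\lambda^2F_{k-1}=\bE_{k-1}\partial_\lambda^2F_k
+\zeta_k\Var_{k-1}(\partial_\lambda F_k)$. By downward induction, at $\lambda=0$,
\begin{equation}\label{eq:hess}
\partial_\lambda F_k=\bE_kf,\qquad
\partial_\lambda^2F_k=\zeta_k\Var_kf+\delta\sum_{i=k}^K\bE_k\Var_if
\qquad(0\le k\le K).
\end{equation}
Every term of $Y$ has the form $\sqrt a\,\ip z{\phi(\bu)}$, with $|\phi|$
constant on $S$. If $z$ has level $k$, then Gaussian integration by parts against
the weight $e^{\zeta_kF_k}$, together with \eqref{eq:hess}, yields
\begin{equation}\label{eq:ibp}
\bE_{k-1}\ip z\phi=\bE_{k-1}\ip z{\bE_k\phi}
=\sqrt a\Bigl(\zeta_k|\phi|^2+\delta\sum_{i=k}^K\bE_{k-1}\Var_i\phi\Bigr).
\end{equation}
Also $\partial_aF_0=\bE\ip z\phi/(2\sqrt a)$, so $\partial_aF_0\le\beta/2$.

Define $v_{jk}=v_{jk}(t,h):=\bE\Var_k\bu_j$. It lies in $[0,s_j]$ and is
nonincreasing in $k$. Let $R^k_j:=\ip{\bu_j}{\bu_j'}$, where $\bu,\bu'$ are
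conditionally independent copies given $\mathscr G_k$. Then
$\bE R_j^k=s_j-v_{jk}$, and \eqref{eq:ibp} gives
\begin{equation}\label{eq:grad}
\frac{\partial\Psi}{\partial h_{jk}}=\frac\delta2v_{jk},\qquad
\frac{\partial\Psi}{\partial t}=\frac\delta2\sum_{k=1}^K\bigl(\xi(s)-\bE\xi(R^k)\bigr).
\end{equation}
These expressions are continuous up to the boundary of the domain, so $\Psi$ is
$C^1$ there too. For arrays $h,w$, with $w_k:=(w_{1k},\dots,w_{rk})$, we
abbreviate
\[
[h,w]:=\frac\delta2\sum_{j=1}^r\sum_{k=1}^Kh_{jk}w_{jk},\qquad
\Theta(w):=\frac\delta2\sum_{k=1}^K\theta(w_k).
\]

\begin{lemma}\label{lem:conc}
If all $a_{jk}\ge K^{-2}$, then $\partial_t\Psi=\Theta(v)+O(\delta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:grad} and Taylor's formula for $\xi$ at $\bE R^k$, it suffices to
prove that $\sum_{k=1}^K\Var R^k_j\le C$ for each $j$. Fix $j$. Let $m_k$ and
$\Sigma_k$ be the mean and the covariance matrix of $\bu_j$ given $\mathscr G_k$.
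For $k<K$ put
\[
D_k:=\bE_k|m_{k+1}-m_k|^2=\tr\Sigma_k-\bE_k\tr\Sigma_{k+1}.
\]
Then $0\le D_k\le1$ and $\sum_k\bE D_k\le1$. Fix $k<K$, and write $a:=a_{j,k+1}$
and $z:=z_{j,k+1}$.

We first bound the conditional variance of $R_j^k$. Given $\mathscr G_k$, the
variables of level $k+1$ have a Lebesgue density $\varrho$ proportional to their
Gaussian density times $e^{\zeta_{k+1}F_{k+1}}$. Let $w$ be a unit vector, and
differentiate in $z$ along $w$. By \eqref{eq:hess},
\[
0\le\bE_k(\partial_w\log\varrho)^2=-\bE_k\partial_w^2\log\varrho
\le1-\delta^2a\,\bE_k\Var_{k+1}\ip w{\bu_j}.
\]
As $\delta^2a\ge K^2$, the law of total variance gives
$\|\Sigma_k\|_{\rm op}\le K^{-2}+D_k$. Hence
\begin{equation}\label{eq:v1}
\Var_kR^k_j=2\ip{m_k}{\Sigma_km_k}+\tr\Sigma_k^2\le2K^{-2}+2D_k.
\end{equation}

We now bound the variance of the conditional mean $\bE_kR_j^k=s_j-\tr\Sigma_k$.
Put $x:=\sqrt a$. By \eqref{eq:hess} at level $0$ and Lemma \ref{lem:psi},
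\[
\delta\Var\ip z{\bu_j}\le\partial_x^2F_0=2\partial_aF_0+4a\,\partial_a^2F_0\le\beta.
\]
Let $Z_k:=\sum_{i=k+1}^K\bE_k\tr\Sigma_i$, with $Z_K:=0$. By \eqref{eq:ibp},
$\bE_k\ip z{\bu_j}$ equals $\sqrt a\,\delta Z_k$ plus a constant. Thus
$\Var Z_k\le(K+1)/(\delta^2a)\le2/K$, for every $k$. Since
$\tr\Sigma_k=Z_k-\bE_kZ_{k+1}+D_k$, we obtain
\begin{equation}\label{eq:v2}
\Var(\tr\Sigma_k)\le16/K+2\bE D_k.
\end{equation}
By \eqref{eq:v1} and \eqref{eq:v2}, $\Var R_j^k\le18/K+4\bE D_k$ for $k<K$. Also
$\Var R_j^K\le1$. The sum is at most $23$.
\end{proof}

Put $h^0_{jk}:=k/K^2$. Lemma \ref{lem:conc} applies at every point $(t,h^0+h)$,
and by \eqref{eq:grad},
\begin{equation}\label{eq:shift}
\Psi(t,h^0+h)=\Psi(t,h)+O(\delta).
\end{equation}
For a strategy $X$, let $I_X(\tau):=\int_\tau^de_X(t)\,dt$, and let $\tau_X(v)$ be
the length of $\{t\in[0,d]:e_X(t)>v\}$. The functions $e_X$, $I_X$ and $\tau_X$
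are nonincreasing, and
\begin{equation}\label{eq:leg}
g_X(v)\le\tau v+I_X(\tau)\quad\text{for }0\le\tau\le d,
\qquad\text{with equality at }\tau=\tau_X(v).
\end{equation}
Let $\mathcal D:=\{h\in\R^K:0\le h_1\le\dots\le h_K\le d\}$.

\begin{lemma}\label{lem:control}
For $h\in\mathcal D$, with the supremum over $S_j$-valued strategies,
\[
\psi_j(h)=\sup_X\Bigl\{c_X-\frac\delta2\sum_{k=1}^KI_X(h_k)\Bigr\}+O(\Delta).
\]
\end{lemma}

\begin{proof}
Let $\zeta(t):=\zeta_k$ on $[h_{k-1},h_k)$ for $1\le k\le K+1$, where $h_0:=0$ and
$h_{K+1}:=d$. The Cole--Hopf transform on each interval solves
\[
\partial_t\Phi+\tfrac12\bigl(\tr\nabla^2\Phi+\zeta|\nabla\Phi|^2\bigr)=0,\qquad
\Phi(d,y)=\frac1\beta\log\Bigl(\frac1{|S_j|}\sum_{u\in S_j}e^{\beta\ip yu}\Bigr),
\]
and the spatial derivatives of $\Phi$ are bounded. The last interval only adds
the constant $\beta s_j(d-h_K)/2$. The others reproduce the recursion for $F_k$.
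Thus $\Phi(0,0)=\psi_j(h)+\frac{s_j}2\int_0^d\zeta$.

Let $m_t$ be bounded and progressively measurable, and let
$Q_t:=B_t+\int_0^t\zeta m$. It\^o's formula gives
\[
\Phi(0,0)=\E\Bigl[\Phi(d,Q_d)-\frac12\int_0^d\zeta|m_t|^2dt
+\frac12\int_0^d\zeta|m_t-\nabla\Phi(t,Q_t)|^2dt\Bigr].
\]
Suppose that $m_t=\E[X\mid\mathscr F_t]$ for an $S_j$-valued $X$. Then
$\E\ip X{Q_d}=c_X+\int\zeta\,\E|m_t|^2$ and $\E|m_t|^2=s_j-e_X(t)$. Therefore
\[
\psi_j(h)=c_X-\frac\delta2\sum_{k=0}^KI_X(h_k)
+\E\bigl[\Phi(d,Q_d)-\ip X{Q_d}\bigr]
+\frac12\E\int_0^d\zeta|m_t-\nabla\Phi|^2dt.
\]
The term with $k=0$ is $O(\delta)$. The bracket is at least
$-\beta^{-1}\log|S_j|$, which proves the lower bound on $\psi_j(h)$.

For the upper bound, solve $dQ=\zeta\nabla\Phi(t,Q)\,dt+dB$ with $Q_0=0$.
Differentiating the equation for $\Phi$ shows that $m_t:=\nabla\Phi(t,Q_t)$ is a
martingale. Given $\mathscr F_d$, draw $X\in S_j$ with probability proportional to
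$e^{\beta\ip{Q_d}X}$. Then $m_t=\E[X\mid\mathscr F_t]$, and the last integral
vanishes. The bracket has nonpositive mean, because $\Phi(d,\cdot)$ is convex and
vanishes at $0$.
\end{proof}

Two elementary facts will be used twice. First, if $\mathcal V$ is finite and
$\mathcal C\subset\R^{\mathcal V}$ is nonempty, bounded and convex, the minimax
theorem gives
\begin{equation}\label{eq:minimax}
\sup_{f\in\mathcal C}\min_{v\in\mathcal V}f(v)
=\min_\pi\sup_{f\in\mathcal C}\int f\,d\pi,
\end{equation}
where $\pi$ runs over the probability measures on $\mathcal V$. Second, every
monotone $f:(0,1]\to[0,d]$ satisfies
\begin{equation}\label{eq:riemann}
\frac\delta2\sum_{k=1}^Kf(k/K)=\gamma\int_0^1f+O(\delta).
\end{equation}
Let $\mathcal V_j:=\{is_j/K:0\le i\le K\}$ and $\mathcal V:=\prod_j\mathcal V_j$.

Choosing one of several strategies at random at time $0$ averages $c_X$ and
$e_X$. In general it does not average $g_X$, which is concave in $e_X$. The next
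lemma uses Lemma \ref{lem:psi} to get around this.

\begin{lemma}\label{lem:average}
Let $(\bar c,\bar g)=\sum_i\lambda_i(c_{X^i},g_{X^i})$ be a finite convex
combination, where the $X^i$ are $S_j$-valued strategies. Then some $S_j$-valued
strategy $X$ satisfies
\[
c_X-\gamma g_X(v)\ge\bar c-\gamma\bar g(v)-C\Delta
\qquad\text{for all }v\in\mathcal V_j.
\]
\end{lemma}

\begin{proof}
Put $\bar\tau(v):=\sum_i\lambda_i\tau_{X^i}(v)$ and
\[
f_X(v):=c_X-\gamma I_X(\bar\tau(v))
-\sum_i\lambda_i\bigl(c_{X^i}-\gamma I_{X^i}(\tau_{X^i}(v))\bigr).
\]
This is affine in $(c_X,e_X)$, so the functions $f_X$ form a bounded convex set.
By \eqref{eq:leg}, $f_X(v)\le c_X-\gamma g_X(v)-\bar c+\gamma\bar g(v)$. By
\eqref{eq:minimax}, it is enough to show that $\sup_X\int f_X\,d\pi\ge-C\Delta$ for
each probability $\pi$ on $\mathcal V_j$.

Let $w:(0,1]\to\mathcal V_j$ be nonincreasing, with law $\pi$ under Lebesgue
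measure. Put $h^i_k:=\tau_{X^i}(w(k/K))$, so that $h^i\in\mathcal D$. Lemma
\ref{lem:control}, \eqref{eq:riemann} and the concavity of $\psi_j$ give
\begin{align*}
\sup_X\Bigl\{c_X-\gamma\int I_X(\bar\tau)\,d\pi\Bigr\}
&\ge\psi_j\Bigl(\sum_i\lambda_ih^i\Bigr)-C\Delta
\ge\sum_i\lambda_i\psi_j(h^i)-C\Delta\\
&\ge\sum_i\lambda_i\Bigl(c_{X^i}-\gamma\int I_{X^i}(\tau_{X^i})\,d\pi\Bigr)-C\Delta.
\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:repair}
Let $X_j$ be $S_j$-valued strategies, and let $\kappa\ge0$ be the maximum of
$\sum_jg_{X_j}(v_j)-\theta(v)$ over $\prod_j[0,s_j]$. Then
$\sum_jc_{X_j}\le\Lambda(S)+C\sqrt n\,\kappa^{1/4}$.
\end{lemma}

\begin{proof}
Assume that $\kappa>0$. Put $\eta:=\sqrt\kappa$, $\epsilon:=(1+d^2)\eta$,
$\tau_j:=\tau_{X_j}(\eta)$ and $\epsilon_j:=\min\{\epsilon,\tau_j\}$. Define a new
strategy $X_j'$ with the same random vector as follows. Run the old filtration
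and Brownian increments from time $\epsilon_j$ to time $\tau_j$. Then reveal
$X_j$, and fill the remaining time with an independent Brownian motion. Thus
\[
c_{X_j'}=\E\ip{X_j}{B_{\tau_j}-B_{\epsilon_j}},\qquad
g_{X_j'}(v)=\int_{\epsilon_j}^{\tau_j}\min\{e_{X_j}(t),v\}\,dt.
\]
If $\tau_j<d$, then $e_{X_j}(\tau_j)\le\eta$. By the Cauchy--Schwarz inequality,
$c_{X_j}-c_{X_j'}\le\sqrt{n\epsilon}+\sqrt{nd\eta}$. It remains to check that
$(X_j')$ is admissible.

Given $v$, replace $v_j$ by $0$ if $\tau_j\le\epsilon$, and by
$\min\{v_j,e_{X_j}(\epsilon)\}$ otherwise. This leaves $g_{X_j'}(v_j)$ unchanged
and does not increase $\theta(v)$. After this replacement,
\[
g_{X_j'}(v_j)\le\min\{g_{X_j}(v_j),\tau_jv_j\}-\epsilon v_j.
\]
If some $v_j\ge\eta$, the sum over $j$ is at most
$\theta(v)+\kappa-\epsilon\eta\le\theta(v)$.

Suppose now that all $v_j<\eta$. If $v_j>0$, then $\tau_j>0$, so $\eta<s_j$. The
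definition of $\kappa$, used on the $j$-th axis, gives
$\tau_j\eta\le g_{X_j}(\eta)\le\eta\,\partial_j\xi(s)+\eta^2$. Since
$\sum_i\partial_i\partial_j\xi\le d^2$ on $[0,1]^r$,
\[
\sum_jg_{X_j'}(v_j)\le\sum_j\bigl(\partial_j\xi(s)-d^2\eta\bigr)v_j
\le\sum_j\partial_j\xi(s-v)\,v_j\le\theta(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:orbit}]
By \eqref{eq:end} and \eqref{eq:shift}, it suffices to estimate $\Psi(1,h^0)$.

\emph{Lower bound.} Let $(X_j)$ be admissible and let $v:=v(1,h^0)$. Put
$h_{jk}:=\tau_{X_j}(v_{jk})$, so that $h\in\mathcal D^r$. The tangent plane at
$(1,h^0)$ lies above $\Psi(0,h^0+h)$. By Lemmas \ref{lem:conc} and
\ref{lem:control}, \eqref{eq:shift}, and the equality in \eqref{eq:leg},
\begin{align*}
\Psi(1,h^0)&\ge\Psi(0,h)+\Theta(v)-[h,v]-C\Delta\\
&\ge\sum_jc_{X_j}+\frac\delta2\sum_k\Bigl(\theta(v_k)-\sum_jg_{X_j}(v_{jk})\Bigr)-C\Delta
\ \ge\ \sum_jc_{X_j}-C\Delta.
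\end{align*}

\emph{Upper bound.} Let $\pi$ be a probability on $\mathcal V$. Let
$w_j:(0,1]\to\mathcal V_j$ be nonincreasing, with law equal to the $j$-th marginal
of $\pi$, and put $w_{jk}:=w_j(k/K)$. The mean of a product of nonnegative
variables with given laws is largest when they are similarly ordered. Applied to
$\xi(s-v)$, this fact and \eqref{eq:riemann} give
\begin{equation}\label{eq:rearr}
\Theta(w)\le\gamma\int\theta\,d\pi+C\delta.
\end{equation}
Choose $h$ to maximize $\Psi(0,h^0+h)-[h,w]$ on the compact convex set
$\mathcal D^r$, and let $v:=v(0,h^0+h)$. By \eqref{eq:grad},
$[h',v-w]\le[h,v-w]$ for all $h'\in\mathcal D^r$. We apply this to
\[
h'_{jk}:=\int_0^1\partial_j\xi\bigl(s-xv_k-(1-x)w_k\bigr)\,dx.
\]
This array lies in $\mathcal D^r$, because $v_k$ and $w_k$ are nonincreasing in
$k$, while $\partial_j\xi$ is nondecreasing on $[0,1]^r$ with values in $[0,d]$.
Since $[h',v-w]=\Theta(v)-\Theta(w)$, we obtain
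\[
\Theta(v)-[h,v]\le\Theta(w)-[h,w].
\]
The tangent plane at $(0,h^0+h)$, Lemma \ref{lem:conc} and \eqref{eq:shift} now
give
\[
\Psi(1,h^0)\le\Psi(0,h)-[h,w]+\Theta(w)+C\Delta.
\]
By Lemma \ref{lem:control}, \eqref{eq:leg}, \eqref{eq:riemann} and
\eqref{eq:rearr}, it follows that
\[
\Psi(1,h^0)\le\sup_{(X_j)}\int\Bigl(\sum_j\bigl(c_{X_j}-\gamma g_{X_j}(v_j)\bigr)
+\gamma\theta(v)\Bigr)\pi(dv)+C\Delta.
\]
The supremum is over all tuples of $S_j$-valued strategies, admissible or not.

This holds for every $\pi$. By \eqref{eq:minimax}, some finite convex combination
of the integrands is at least $\Psi(1,h^0)-C\Delta$ at every point of
$\mathcal V$. Applying Lemma \ref{lem:average} for each $j$, we find a single
tuple $(X_j)$ with
\[
\Psi(1,h^0)\le\sum_jc_{X_j}-\gamma\Bigl(\sum_jg_{X_j}(v_j)-\theta(v)\Bigr)+C\Delta
\qquad\text{for all }v\in\mathcal V.
\]
The expression in parentheses is $C$-Lipschitz in $v$, and $\gamma/K\le\Delta$. So
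the inequality extends to $\prod_j[0,s_j]$. By Lemma \ref{lem:repair},
\[
\Psi(1,h^0)\le\Lambda(S)+\sup_{\kappa\ge0}\bigl(C\sqrt n\,\kappa^{1/4}-\gamma\kappa\bigr)+C\Delta
\le\Lambda(S)+Cn^{2/3}\gamma^{-1/3}+C\Delta.
\]
As $\gamma\ge n^{3/5}/2$, the error is at most $Cn^{7/15}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\mathcal U_j:=\{u\in\R^{n_j}:\|u\|_{p_j}\le n_j^{1/p_j-1/2}\}$, which lies in
the Euclidean unit ball, and let $\mathcal U:=\prod_j\mathcal U_j$. By homogeneity,
$\max_{\mathcal U}H$ is the positive part of $\rho_{\mathbf p}(\A)/\sigma$.
Comparing with $H$ at one tuple of boundary points shows that the negative part
has mean at most $1$. So it suffices to study $\E\max_{\mathcal U}H$. On
$\mathcal U$,
\begin{equation}\label{eq:lip}
|H(\bu)-H(\bu')|\le d\,\|\A\|\max_j|\bu_j-\bu_j'|,\qquad\E\|\A\|\le C\sqrt n,
\end{equation}
where $\|\A\|$ is the spectral norm; the second bound is in \cite{TS,Y}.

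\emph{Upper bound.} Put $\epsilon:=n^{-1/6}$. Round each coordinate of
$\bu_j\in\mathcal U_j$ toward zero to a multiple of $\epsilon/\sqrt{n_j}$. By
\eqref{eq:lip}, this changes the expected maximum by at most $Cn^{1/3}$. The
rounded vectors lie in $\mathcal U_j$, and they correspond to integer vectors of
squared length at most $n^{4/3}$. The squares of the positive coordinates, and
those of the negative coordinates, form partitions of integers at most $n^{4/3}$.
An integer $M$ has at most $e^{C\sqrt M}$ partitions. So the rounded set is a
union of at most $\exp(Cn^{2/3})$ products $S$ of orbits under coordinate
permutations, each with $|S|\le n^n$. Each $\max_SH$ is a $1$-Lipschitz function of
$\A$. Gaussian concentration and Theorem \ref{th:orbit} give
\[
\E\max_{\mathcal U}H\le\max_S\Lambda(S)+Cn^{7/15}.
\]
Given a $\mathcal U_j$-valued strategy $X$, choose a coordinate $i$ uniformly at
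time $0$, and keep the $i$-th coordinates of $\sqrt{n_j}X$ and of $B$. This scalar
strategy has $L^{p_j}$-norm at most $1$. It has the same $s_X$ and $e_X$, and its
covariance with the Brownian motion is $c_X/\sqrt{n_j}$. Hence
$\Lambda(S)\le\Lambda$.

\emph{Lower bound.} By Remark \ref{rem:bounds}, $\Lambda$ is of order $\sqrt n$,
and $\Lambda/\sqrt n$ is a continuous function of the ratios $n_j/n$. Passing to
subsequences, we may assume that these ratios converge. It then suffices to prove
\[
\E\max_{\mathcal U}H\ge\sum_jc_{X_j}\sqrt{n_j}-o(\sqrt n)
\]
for each fixed tuple $(X_j)$ in the definition of $\Lambda$.

Let $\tilde X_j$ consist of $n_j$ independent copies of the strategy $X_j$, with
the vector divided by $\sqrt{n_j}$. It has the same $s$ and $e$ as $X_j$, and
$c_{\tilde X_j}=\sqrt{n_j}\,c_{X_j}$. Divide $(0,1)$ into $n_j$ equal intervals,
and form the vector of the averages of the quantile function of $X_j$ over them.
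Let $S_j$ be the permutation orbit of this vector divided by $\sqrt{n_j}$. By
Jensen's inequality, $S_j\subset\mathcal U_j$, and its squared radius $s_j'$ is at
most $s_{X_j}$.

Let $X_j'\in S_j$ have its coordinates ordered like those of $\tilde X_j$, and
keep the same filtration and Brownian motion. For a law with finite second
moment, the empirical quantile function converges to the true one in mean square
\cite[Chapter 2]{BL}. The interval averages also converge in $L^2(0,1)$. Therefore
$\E|X_j'-\tilde X_j|^2\to0$. It follows that
$c_{X_j'}=\sqrt{n_j}\,c_{X_j}+o(\sqrt n)$, that $s_j'\to s_{X_j}$, and that
$e_{X_j'}\to e_{X_j}$ uniformly. Thus $(X_j')$ satisfies the hypothesis of Lemma
\ref{lem:repair} with $\kappa=o(1)$. That lemma and Theorem \ref{th:orbit} give
the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
The first equations determine each $y_j$ as an increasing function of $\mu$, with
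range $(0,1)$. The last equation becomes $\sum_jd_j\chi(y_j)=1$, where
\[
\chi(y):=\frac{1-y}{y^2}\Bigl(\log\frac1{1-y}-y\Bigr)
=\frac12-\sum_{k\ge1}\frac{y^k}{(k+1)(k+2)}.
\]
As $\chi$ decreases from $1/2$ to $0$ and $d\ge3$, there is exactly one solution.
Let $\Lambda_0$ be the claimed value of $\Lambda$.

Define $\xi_j(q):=n_j\mu^{-2}\sum_{k\ge2}(y_jq)^k/k$. The equations say that
$\xi_j'(1)=d_j$ and $\sum_j\xi_j(1)=1$. The weighted arithmetic--geometric mean
inequality, applied to all the monomials, gives
\[
\sum_j\xi_j(q_j)\ge\prod_jq_j^{\xi_j'(1)}=\xi(q)\qquad(q\in[0,1]^r).
\]
Let $\omega_j:[0,d_j]\to[0,1]$ be the inverse of $\xi_j'$, and let
$X_j:=\int_0^{d_j}\sqrt{\omega_j'}\,dB$. Then $s_{X_j}=1$, $e_{X_j}=1-\omega_j$ on
$[0,d_j]$, and $g_{X_j}(v)=\xi_j(1)-\xi_j(1-v)$. So $(X_j)$ is admissible, and
\[
c_{X_j}=\int_0^1\sqrt{\xi_j''(q)}\,dq=\frac{\sqrt{n_j}}\mu\log\frac1{1-y_j}.
\]
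Hence $\Lambda\ge\Lambda_0$.

Conversely, take any tuple in the definition of $\Lambda$, and write
$e_j:=e_{X_j}$. Then $e_j\le1$, and $e_j=0$ after time $d_j$ by Remark
\ref{rem:bounds}. Taking $v=s$ in \eqref{eq:adm} gives $\sum_j\int e_j\le1$. Write
$\E[X_j\mid\mathscr F_t]$ as $\int_0^tb\,dB$ plus a martingale orthogonal to $B$.
Then $c_{X_j}=\int_0^d\E b_t\,dt$ and $\E b_t^2\le-e_j'(t)$ for almost every $t$.
With $\lambda_j:=(1-y_j)/y_j$,
\begin{align*}
\sqrt{n_j}\,c_{X_j}\le\int_0^{d_j}\sqrt{-n_je_j'}
&\le\frac12\int_0^{d_j}\Bigl(\mu(e_j+\lambda_j)-\frac{n_je_j'}{\mu(e_j+\lambda_j)}\Bigr)\\
&\le\frac12\Bigl(\mu\int e_j+\frac{n_jy_j}\mu+\frac{n_j}\mu\log\frac1{1-y_j}\Bigr).
\end{align*}
Since $\mu+\sum_jn_jy_j/\mu=\Lambda_0$, summing over $j$ gives
$\Lambda\le\Lambda_0$.
\end{proof}

By H\"older's inequality, $\rho_{\mathbf p}$ is $\sigma$-Lipschitz for the
Frobenius norm. Gaussian concentration therefore gives the following.

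\begin{corollary}\label{col:conc}
Under the setting of Theorem \ref{th:main}, for every $t>0$,
\[
\operatorname{Prob}\bigl\{\rho_{\mathbf p}(\A)>\sigma(\Lambda+Cn^{7/15}+t)\bigr\}
\le e^{-t^2/2}.
\]
Moreover, $\rho_{\mathbf p}(\A)/(\sigma\Lambda)\to1$ in probability as
$\min_jn_j\to\infty$.
\end{corollary}

Finally, we remove the Gaussian assumption when the exponents exceed $2$.

\begin{corollary}\label{col:univ}
Let $d\ge2$ and $p:=\min_jp_j>2$. Suppose that all the entries of $\A$ are
independent, with mean $0$, variance $1$, and uniformly bounded sub-Gaussian
norms. Then $\E\rho_{\mathbf p}(\A)/(\sigma\Lambda)\to1$ as $\min_jn_j\to\infty$.
\end{corollary}

\begin{proof}
Here $C$ may depend on the sub-Gaussian bound. The estimate \eqref{eq:lip} still
holds, by \cite{TS}. Fix an integer $L\ge2$. Clip the coordinates of
$\bu_j\in\mathcal U_j$ at $\pm L/\sqrt{n_j}$, and round them toward zero to
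multiples of $1/(L\sqrt{n_j})$. This moves $\bu_j$ by at most $L^{1-p/2}+L^{-1}$.
It produces a subset $\mathcal U^L\subset\mathcal U$ with at most $(2L^2+1)^n$
points. Put $\beta:=L\sqrt n$ and
$F:=\beta^{-1}\log\sum_{\bu\in\mathcal U^L}e^{\beta H(\bu)}$. Then
\[
\Bigl|\E F-\E\max_{\mathcal U}H\Bigr|\le C\sqrt n\,\bigl(L^{1-p/2}+L^{-1}\log L\bigr).
\]
Let $N:=\prod_jn_j^{d_j}$ be the number of entries. The third derivative of $F$ in
any one entry is at most $C\beta^2(L^d/\sqrt N)^3$ in absolute value. Replace the
entries by Gaussian ones, one at a time. By Taylor's formula, $\E F$ changes in
total by at most $CL^{3d+2}n/\sqrt N$. This is $o(\sqrt n)$, because
$N\ge\max_jn_j\cdot\min_jn_j$. Now let $L\to\infty$ and use Theorem \ref{th:main}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABC} A. Auffinger, G. Ben Arous, and J. \v Cern\'y. Random matrices and
complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66, 2013.
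\bibitem{AC} A. Auffinger and W.-K. Chen. The Parisi formula has a unique
minimizer. \emph{Comm. Math. Phys.}, 335, 2015.
\bibitem{BS} E. Bates and Y. Sohn. Balanced multi-species spin glasses. Preprint,
2025.
\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order
statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.},
261, 2019.
\bibitem{CGKLM} H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine, and J.-C.
Mourrat. One-sided large deviations for the ground-state energy of spin glasses.
arXiv:2603.06368.
\bibitem{CIM} H.-B. Chen, V. Issa, and J.-C. Mourrat. Free energy of non-convex
multi-species spin glasses with centered Ising spins. Preprint.
\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On the free energy of vector spin
glasses with nonconvex interactions. \emph{Probab. Math. Phys.}, 6, 2025.
\bibitem{CS} W.-K. Chen and A. Sen. On $\ell_p$-Gaussian--Grothendieck problem.
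\emph{Int. Math. Res. Not.}, 2023.
\bibitem{CE} D. Cordero-Erausquin. On matrix-valued log-concavity and related
Pr\'ekopa and Brascamp--Lieb inequalities. \emph{Adv. Math.}, 351, 2019.
\bibitem{DM1} S. Dartois and B. McKenna. Injective norm of real and complex random
tensors I: From spin glasses to geometric entanglement. arXiv:2404.03627.
\bibitem{DM2} S. Dartois and B. McKenna. A moment-based approach to the injective
norm of random tensors. arXiv:2603.01342.
\bibitem{M1} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass
models. \emph{Probab. Math. Phys.}, 2, 2021.
\bibitem{M2} J.-C. Mourrat. Un-inverting the Parisi formula. Preprint, 2023.
\bibitem{P} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer,
2013.
\bibitem{St} M. Stojnic. Ground state energies of multipartite $p$-spin models --
partially lifted RDT view. arXiv:2509.05916.
\bibitem{S1} E. Subag. The complexity of spherical $p$-spin models: a second
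moment approach. \emph{Ann. Probab.}, 45, 2017.
\bibitem{S2} E. Subag. TAP approach to multispecies spherical spin glasses II: the
free energy of the pure models. \emph{Ann. Probab.}, 51, 2023.
\bibitem{TS} R. Tomioka and T. Suzuki. Spectral norm of random tensors.
arXiv:1407.1870.
\bibitem{Y} Y. Yang. On the largest singular value/eigenvalue of a random tensor.
arXiv preprint, June 2021.
\end{thebibliography}

\end{document}
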